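# A Sharp Step Size Threshold for Nonmonotone Accelerated Proximal Gradient Descent with Support Projection on $\ell^0$-Regularized Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Yu (2019) proved an eventual $O(1/k^2)$ rate for nonmonotone accelerated proximal gradient descent with support projection on $g+\lambda\|\cdot\|_0$, where $g$ is convex and $L$-smooth. Their theorem requires a bound $G$ on the entries of $\nabla g$ and a step size $s\le\min\{2\lambda/G^2,1/L\}$, which prevents any variable from joining the support. We remove the gradient bound without changing the algorithm. If $g$ is bounded below and $s<1/(2L)$, the support changes an explicitly bounded number of times. If the iterates also have a limit point, they converge to a local minimizer with the same eventual rate. The constant $1/2$ is optimal: for $s\le1/L$, convergence holds for all coercive convex $L$-smooth losses with $\|\nabla g\|_\infty\le G$, in all dimensions, if and only if $s\le\max\{1/(2L),2\lambda/G^2\}$. A small change in the projection extends our convergence result to all $s<1/L$.

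## 1 INTRODUCTION

Many sparse learning tasks lead to the $\ell^0$ regularization problem

$$\min_{x\in\mathbb R^n}F(x)=g(x)+h(x),\qquad h(x)=\lambda\|x\|_0,\quad\lambda>0.\tag{1}$$

Throughout, $g$ is convex and bounded below, and $\nabla g$ is $L$-Lipschitz. Proximal gradient descent (PGD) with step size $s<1/L$ changes the support only finitely often on (1) (Blumensath and Davies, 2008; Lu, 2014). The problem is convex on a fixed support, so Nesterov's momentum (Nesterov, 1983; Beck and Teboulle, 2009) should eventually give the rate $O(1/k^2)$. The difficulty is that momentum destroys the descent property that makes the support settle.

One line of work restores descent by testing each step. Li and Lin (2015) compare the accelerated step with a PGD step. Zhang and Zhang (2017) extrapolate on the current support, keep the momentum bounded away from one, and discard the extrapolation when a gradient test fails. Wu, Bian and Xue (2021) recompute the step with reduced momentum when the support changes. For level-bounded losses they obtain convergent iterates and an eventual $o(1/k^2)$ rate, which is the strongest guarantee of this kind that we know.

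Yang and Yu (2019) took another route. Their nonmonotone method projects the extrapolated point onto the current support. It uses one gradient per iteration, evaluates no function values, and never rejects a step. Theorem 3 in their supplementary material gives an eventual $O(1/k^2)$ rate if the iterates have a limit point and

$$s\le\min\{2\lambda/G^2,\ 1/L\},\tag{2}$$

where $G$ bounds the entries of the gradient. The extension to piecewise convex regularizers by Yang and Li (2023) also restricts the step size through a gradient bound.

Condition (2) makes the support settle by forbidding it to grow. A variable that is absent initially or removed by mistake can never be selected, and a run started at the origin stays there. We determine what happens when the support is allowed to grow.

### 1.1 Main Results

1. **Convergence without a gradient bound (Theorem 1).** For $s<1/(2L)$, the method of Yang and Yu changes its support an explicitly bounded number of times. If the iterates have a limit point, they converge to a local minimizer and the original rate bound holds. A limit point always exists for coercive losses and for least squares with an arbitrary design matrix. With the momentum of Chambolle and Dossal (2015), the rate is $o(1/k^2)$. The endpoint $s=1/(2L)$ is allowed when $g$ is coercive.

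2. **Sharpness (Theorem 2 and Corollary 1).** Whenever $s>\max\{1/(2L),2\lambda/G^2\}$, there is a coercive loss with $\|\nabla g\|_\infty\le G$ on which the support changes forever and the objective values do not converge. For coercive losses and $s\le1/L$, this identifies the admissible step sizes exactly.

3. **A variant for larger steps (Theorem 3).** If the momentum is projected onto the intersection of the last two supports, the convergence conclusions hold for every $s<1/L$, under the same limit point assumption and still without rejecting steps.

To our knowledge, these are the first such guarantees for support projection with momentum tending to one that need neither a gradient bound nor an acceptance test. The new ingredients are the energy in Lemma 1 and the matching periodic orbit in Lemma 3. The analysis after the support has settled uses known convex arguments. As in the works above, the rates start at an index $k_0$ that we do not bound. We do not treat the monotone method of Yang and Yu.

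### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb R^S$ for the subspace of vectors supported in $S$, and $P_S$ for the orthogonal projection onto it. Let $S_k=\operatorname{supp}(x^{(k)})$, $\Delta_0=g(x^{(0)})-\inf g$ and $\theta=\sqrt{2\lambda s}$. The operator $T_\theta$ keeps the entries of magnitude greater than $\theta$ and sets the others to zero. It is a selection of $\operatorname{prox}_{sh}$.

An *activation* is a pair $(k,i)$ with $k\ge1$ and $i\in S_{k+1}\setminus S_k$. The total number of activations is denoted by $N$. The support changes at most $|S_0|+2N$ times, so it is eventually constant if $N<\infty$.

## 2 ALGORITHMS

Let $t_1=1$, $\beta_1=0$ and $\beta_k=(t_{k-1}-1)/t_k$ for $k\ge2$. We use either of the rules

$$t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\tag{3}$$

$$t_{k+1}=t_k+\tfrac1{\alpha-1},\qquad\alpha>3.\tag{4}$$

In both cases $0\le\beta_k<1$, $\beta_k\to1$, $1\le t_k\le k$ and $t_k^2-t_k\le t_{k-1}^2$.

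### 2.1 Nonmonotone Accelerated PGD with Support Projection

$$w^{(k)}=P_{S_k}\big(x^{(k)}+\beta_k(x^{(k)}-x^{(k-1)})\big),\tag{5}$$

$$x^{(k+1)}=T_\theta\big(w^{(k)}-s\nabla g(w^{(k)})\big).\tag{6}$$

> **Algorithm 1** Support projection
>
> **Input:** $\lambda$, $s$ and $x^{(1)}=x^{(0)}$.
>
> **for** $k=1,2,\dots$ compute $w^{(k)}$ by (5) and $x^{(k+1)}$ by (6).

With rule (3), this is Algorithm 2 of Yang and Yu (2019).

### 2.2 Nonmonotone Accelerated PGD with Double Support Projection

$$w^{(k)}=x^{(k)}+\beta_kP_{S_k\cap S_{k-1}}(x^{(k)}-x^{(k-1)}).\tag{7}$$

> **Algorithm 2** Double support projection
>
> **Input:** $\lambda$, $s$ and $x^{(1)}=x^{(0)}$.
>
> **for** $k=1,2,\dots$ compute $w^{(k)}$ by (7) and $x^{(k+1)}$ by (6).

## 3 THEOREMS AND PROOFS

Divide the iterates by $\theta$ and replace $g$ by $g(\theta\,\cdot)/(2\lambda)$. This reduces both algorithms to the case $s=\theta=1$, $\lambda=1/2$, which we call *normalized units*. The quantities $L$, $G$ and $\Delta_0$ become $sL$, $G\sqrt{s/(2\lambda)}$ and $\Delta_0/(2\lambda)$.

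**Lemma A.** (Smooth convex functions; see Nesterov (2004), Theorem 2.1.5) *For all $u,v$,*

$$g(u)\ge g(v)+\langle\nabla g(v),u-v\rangle+\tfrac1{2L}\|\nabla g(u)-\nabla g(v)\|^2.$$

*Moreover, $\|\nabla g(v)\|^2\le2L(g(v)-\inf g)$.*

**Lemma B.** (Moreau envelope; see Bauschke and Combettes (2017), Chapters 12 and 16) *Let $\Phi$ be a maximum of finitely many affine functions, let $\rho>0$, and define*

$$f(w)=\min_p\Big\{\Phi(p)+\tfrac1{2\rho}\|w-p\|^2\Big\}.$$

*Then $f$ is convex, and $\nabla f$ is $(1/\rho)$-Lipschitz with values in the convex hull of the slopes of the affine functions. The unique minimizing $p$ is $w-\rho\nabla f(w)$. If an affine function with slope $z$ attains the maximum at $p$, then $\nabla f(p+\rho z)=z$.*

### 3.1 Convergence without a Gradient Bound

An activation can increase the usual sum of objective value and kinetic energy. However, an activated coordinate cannot leave the support until its partial derivative has vanished or changed sign, and this change dissipates energy. We record that loss through a label on each coordinate. Combining Lemma A with a quadratic energy follows the approach of Lessard, Recht and Packard (2016). Here the quadratic depends on the labels.

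**Lemma 1.** (Finitely many activations in Algorithm 1) *Suppose $s\le1/(2L)$.*

*(i) If $s<1/(2L)$, then*

$$N\le\frac{3\sqrt{sL}\,\Delta_0/\lambda+sL\,|S_0|}{1-2sL}.\tag{8}$$

*(ii) If $g$ is coercive, then $\{x^{(k)}\}$ is bounded.*

*(iii) If $\{x^{(k)}\}$ is bounded, then $N<\infty$.*

**Proof of Lemma 1.** We use normalized units. Let $\kappa=1/L-1\ge1$, let $\mu>0$ solve $\mu(1+\mu)=\kappa$, and put

$$c=\frac1{2(1+\mu)},\qquad\delta=\frac\mu2-c=(\kappa-1)c\ge0.$$

Write $\gamma^{(k)}=\nabla g(w^{(k)})$, $y^{(k)}=w^{(k)}-\gamma^{(k)}$ and $d^{(k)}=y^{(k)}-x^{(k)}$.

*Step 1: labels.* At time $k\ge1$, label coordinate $i$ as follows.

- If $x_i^{(k)}=0$, it is *rising* if $(k,i)$ is an activation, and *idle* otherwise.
- If $x_i^{(k)}\ne0$, it is *rising* if $k\ge2$, it was rising at time $k-1$, and $\gamma_i^{(k)}\gamma_i^{(k-1)}>0$. Otherwise it is *free*.

If $i$ is rising at time $k$, then $y_i^{(k)}$, $d_i^{(k)}$ and $-\gamma_i^{(k)}$ have the same nonzero sign, and $|y_i^{(k)}|>1$. At an activation this holds because the three numbers coincide. It persists because

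$$d_i^{(k)}=y_i^{(k)}-y_i^{(k-1)}=\beta_kd_i^{(k-1)}-\gamma_i^{(k)}\qquad\text{if }k\ge2\text{ and }x_i^{(k)}\ne0.\tag{9}$$

In particular, a coordinate that is rising at time $k$ belongs to $S_{k+1}$.

*Step 2: the energy.* Define

$$\psi_i^{(k)}=\begin{cases}0&\text{if idle},\\ c-\frac\mu2(\gamma_i^{(k)})^2&\text{if rising},\\ c+\frac{1+\mu}2(\gamma_i^{(k)})^2&\text{if free},\end{cases}$$

$$E_k=g(w^{(k)})-\tfrac12\|\gamma^{(k)}\|^2+\tfrac12\|d^{(k)}\|^2+\sum_i\psi_i^{(k)}.$$

By Lemma A and $\kappa-\mu=\mu^2$,

$$E_k\ge g(w^{(k)})-\tfrac{1+\mu}2\|\gamma^{(k)}\|^2\ge\inf g+\tfrac{\mu^2}2\|\gamma^{(k)}\|^2.\tag{10}$$

For $k\ge2$, apply Lemma A with $u=w^{(k-1)}$ and $v=w^{(k)}$, and substitute $w=y+\gamma$. This gives $E_k-E_{k-1}\le\sum_iI_{k,i}$, where

$$I_{k,i}=\gamma'(y'-y)-\tfrac\kappa2(\gamma'-\gamma)^2+\tfrac12(d'^2-d^2)+\psi'-\psi.$$

Here primed letters denote the $i$-th entries at time $k$, and unprimed letters those at time $k-1$.

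*Step 3: one coordinate.* Suppose first that $x_i^{(k)}\ne0$. By (9), $\gamma'd'+\frac12d'^2=\frac12\beta_k^2d^2-\frac12\gamma'^2$, so

$$I_{k,i}\le\psi'-\psi-\tfrac12\gamma'^2-\tfrac\kappa2(\gamma'-\gamma)^2.$$

Three transitions are possible. Using $\kappa=\mu(1+\mu)$, we obtain

$$\text{free to free:}\qquad I_{k,i}\le-\tfrac12\big(\mu\gamma'-(1+\mu)\gamma\big)^2,\tag{11}$$

$$\text{rising to rising:}\qquad I_{k,i}\le-\tfrac12\big((1+\mu)\gamma'-\mu\gamma\big)^2,\tag{12}$$

$$\text{rising to free:}\qquad I_{k,i}\le-\tfrac{\mu^2}2(\gamma^2+\gamma'^2)+\kappa\gamma\gamma'\le-\tfrac{\mu^2}2(\gamma'-\gamma)^2.\tag{13}$$

The last inequality uses $\gamma\gamma'\le0$ and $\kappa\ge\mu^2$.

Suppose next that $x_i^{(k)}=0$. Then $d'=y'=-\gamma'$. We have $\psi'\le-\delta$ if $(k,i)$ is an activation, and $\psi'=0$ otherwise. By Step 1, the previous label is idle or free.

If it is idle, then $d=y=-\gamma$ and $I_{k,i}=\psi'-\frac{1+\kappa}2(\gamma'-\gamma)^2\le\psi'$. If it is free, then $|y|\le1$. The identity

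$$\kappa(\gamma'-\gamma)^2+(1+\mu)\gamma^2=\mu\gamma'^2+\big(\mu\gamma'-(1+\mu)\gamma\big)^2$$

then yields

$$I_{k,i}\le\psi'-c-\gamma'y-\tfrac{1+\mu}2\gamma'^2\le\psi'-c+cy^2\le\psi'.$$

Thus $I_{k,i}\le0$ in every case, and $I_{k,i}\le-\delta$ at every activation.

*Step 4: parts (i) and (ii).* Let $N_1$ be the number of activations at time $1$. Since $w^{(1)}=x^{(0)}$ and $d^{(1)}=-\gamma^{(1)}$,

$$E_1+\delta N_1\le g(x^{(0)})+c|S_0|+\tfrac{1+\mu}2\|\gamma^{(1)}\|^2\le\inf g+2\Delta_0+c|S_0|,$$

where we used Lemma A and $1+\mu\le1/L$. By Step 3 and (10), $\delta N\le2\Delta_0+c|S_0|$ when $\kappa>1$. Therefore

$$N\le\frac{4(1+\mu)\Delta_0+|S_0|}{\kappa-1}.$$

Now $1+\mu=\frac12+\sqrt{\kappa+1/4}\le\frac3{2\sqrt L}$ and $\kappa-1=(1-2L)/L$. Returning to the original units gives (8).

For any $\kappa\ge1$, (10) and $E_k\le E_1$ show that $\gamma^{(k)}$ and $g(w^{(k)})$ are bounded. If $g$ is coercive, then $w^{(k)}$ is bounded, and so is $x^{(k+1)}$. This proves (ii).

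*Step 5: part (iii).* Suppose $\|x^{(k)}\|_\infty\le R$ for all $k$, and fix an integer $T>2R$. Consider an activation $(k,i)$ so late that $\beta_l\ge2^{-1/T}$ for all $l\ge k$.

If $i$ were rising at all times $k,\dots,k+T$, then by (9) its increments at those times would have a common sign and magnitude at least $1/2$. This contradicts the bound $R$. Hence $i$ first becomes free at a time $k+J$ with $1\le J\le T$.

Let $\xi_j=\gamma_i^{(k+j)}/\gamma_i^{(k)}$ and $r=\mu/(1+\mu)$. Then $\xi_0=1$, $\xi_j>0$ for $j<J$, and $\xi_J\le0$. Consequently

$$\sum_{j=1}^Jr^{J-j}(r\xi_{j-1}-\xi_j)=r^J-\xi_J\ge r^T,$$

so $r\xi_{j-1}-\xi_j\ge r^T/T$ for some $j\le J$. As $|\gamma_i^{(k)}|>1$, (12) or (13) gives $I_{k+j,i}\le-\frac12(\mu r^T/T)^2$.

Distinct activations give distinct pairs $(k+j,i)$. Since $E_k$ is bounded below, there are only finitely many activations. ∎

The next lemma adapts known convex arguments to a run that starts at time $k_0$ with nonzero velocity. The energy is that of Beck and Teboulle (2009), and the $o(1/k^2)$ argument follows Attouch and Peypouquet (2016). The argument for convergence of the iterates is due to Jang and Ryu (2025) and Boţ, Fadili and Nguyen (2025).

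**Lemma 2.** (Convergence on a fixed support) *Run Algorithm 1 or 2 with $s\le1/L$, and suppose $S_k=S^*$ for all $k\ge k_0-1$, where $k_0\ge2$. Assume either that $g$ attains its minimum on $\mathbb R^{S^*}$, or that $s<1/L$ and $\{x^{(k)}\}$ has a limit point. Then:*

*(i) $x^{(k)}$ converges to a local minimizer $x^*$ of $F$ with support $S^*$, and $x^*\in\operatorname{prox}_{sh}(x^*-s\nabla g(x^*))$.*

*(ii) Under rule (3), for all $k\ge k_0$,*

$$0\le F(x^{(k+1)})-F(x^*)\le\frac{4V}{(k+1)^2},\tag{14}$$

*where*

$$V=\tfrac1{2s}\big\|(t_{k_0-1}-1)x^{(k_0-1)}-t_{k_0-1}x^{(k_0)}+x^*\big\|^2+t_{k_0-1}^2\big(F(x^{(k_0)})-F(x^*)\big).$$

*(iii) Under rule (4), $F(x^{(k)})-F(x^*)=o(1/k^2)$.*

**Proof of Lemma 2.** For $k\ge k_0$, both algorithms satisfy

$$w^{(k)}=x^{(k)}+\beta_k(x^{(k)}-x^{(k-1)}),\qquad x^{(k+1)}=w^{(k)}-sP_{S^*}\nabla g(w^{(k)}).$$

Convexity and smoothness give, for $v\in\mathbb R^{S^*}$,

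$$g(x^{(k+1)})\le g(v)+\frac{\|w^{(k)}-v\|^2-\|x^{(k+1)}-v\|^2-(1-sL)\|x^{(k+1)}-w^{(k)}\|^2}{2s}.\tag{15}$$

Let $\nu_k=\|x^{(k)}-x^{(k-1)}\|^2/(2s)$. Taking $v=x^{(k)}$ gives

$$g(x^{(k+1)})+\nu_{k+1}\le g(x^{(k)})+\beta_k^2\nu_k-\tfrac{1-sL}{2s}\|x^{(k+1)}-w^{(k)}\|^2.\tag{16}$$

If $s<1/L$, it follows that $x^{(k+1)}-w^{(k)}\to0$ and $P_{S^*}\nabla g(x^{(k)})\to0$. Any limit point then minimizes $g$ on $\mathbb R^{S^*}$. So under either assumption there is such a minimizer $z$. Put

$$e_k=g(x^{(k)})-g(z),\qquad\zeta^{(k)}=x^{(k-1)}+t_{k-1}(x^{(k)}-x^{(k-1)}),$$

$$V_k(z)=t_{k-1}^2e_k+\tfrac1{2s}\|\zeta^{(k)}-z\|^2.$$

Take $v=(1-1/t_k)x^{(k)}+z/t_k$ in (15), use convexity, and multiply by $t_k^2$. This gives

$$V_{k+1}(z)+(t_{k-1}^2-t_k^2+t_k)e_k\le V_k(z).\tag{17}$$

Thus $V_k(z)$ converges, $e_k\to0$, and $\zeta^{(k)}$ is bounded. The identity

$$x^{(k+1)}=(1-1/t_k)x^{(k)}+\zeta^{(k+1)}/t_k\tag{18}$$

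shows that $x^{(k)}$ is bounded.

Let $z,z'$ be limit points. Both minimize $g$ on $\mathbb R^{S^*}$, so $V_k(z)-V_k(z')$ converges, and hence $\langle\zeta^{(k)},z-z'\rangle$ converges. By (18) and $\sum1/t_k=\infty$, so does $\langle x^{(k)},z-z'\rangle$. Therefore $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. Call the limit $x^*$.

Since $w^{(k)}\to x^*$, (6) gives $|x_i^*|\ge\theta$ and $\nabla_ig(x^*)=0$ on $S^*$, and $s|\nabla_ig(x^*)|\le\theta$ off $S^*$. This is the asserted inclusion. A point near $x^*$ either has support $S^*$ or pays an additional penalty of at least $\lambda$, so $x^*$ is a local minimizer. This proves (i). Part (ii) follows from (17) and $t_k\ge(k+1)/2$.

Under (4), the coefficient of $e_k$ in (17) is at least $\frac{\alpha-3}{\alpha-1}t_k$, so $\sum t_ke_k<\infty$. With $H_k=e_k+\nu_k$, (16) gives

$$t_k^2H_{k+1}\le t_k^2e_k+(t_{k-1}-1)^2\nu_k\le t_{k-1}^2H_k+t_ke_k-t_{k-1}\nu_k.$$

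Hence $t_{k-1}^2H_k$ converges and $\sum t_{k-1}H_k<\infty$. Since $\sum1/t_k=\infty$, the limit is zero. This proves (iii). ∎

**Theorem 1.** (Convergence of Algorithm 1 without a gradient bound) *If $s<1/(2L)$, then (8) holds and the support is eventually constant. Conclusions (i)–(iii) of Lemma 2 hold, for some $k_0$, in each of the following cases:*

*(a) $s<1/(2L)$ and $\{x^{(k)}\}$ has a limit point;*

*(b) $s<1/(2L)$ and $g$ attains its minimum on every coordinate subspace, as every least squares loss does;*

*(c) $s\le1/(2L)$ and $g$ is coercive.*

**Proof of Theorem 1.** Lemma 1 gives (8), and it gives $N<\infty$ in all three cases. In each case one of the two alternative assumptions of Lemma 2 holds. ∎

### 3.2 Sharpness of the Threshold

We first construct a periodic history for one coordinate, with momentum equal to one, that nearly attains equality in the proof of Lemma 1 for $\kappa=1$. We then run all its time shifts in parallel and fit a convex loss to them. Symmetric cycles were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut (2023). Fitting a smooth convex function to prescribed gradients follows Taylor, Hendrickx and Glineur (2017).

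Given a $2m$-periodic real sequence $(y_\tau)$, define $2m$-periodic sequences by

$$(x_\tau,w_\tau)=\begin{cases}(y_{\tau-1},\ 2x_\tau-x_{\tau-1}),&1\le\tau\le m,\\(0,0),&m<\tau\le2m,\end{cases}\qquad\gamma_\tau=w_\tau-y_\tau.\tag{19}$$

Unrestricted sums over $\tau$ run over one period, and $\Delta y_\tau=y_\tau-y_{\tau-1}$.

**Lemma 3.** (A periodic history) *Let $1<\rho<2$ and $G>1$. There are $m$ and $(y_\tau)$ such that:*

*(i) $y_\tau>1$ for $0\le\tau<m$, $0<y_\tau<1$ for $m\le\tau<2m$, and $|\gamma_\tau|<G$ for all $\tau$;*

*(ii) $D_j:=\sum_\tau(w_\tau-\rho\gamma_\tau)(\gamma_\tau-\gamma_{\tau+j})>0$ for all $j\not\equiv0\pmod{2m}$;*

*(iii) $\sum_\tau x_\tau(\gamma_\tau-\gamma_{\tau+m})>32m$.*

**Proof of Lemma 3.** It suffices to obtain (ii) and (iii) with the inequalities in (i) replaced by $y_\tau\ge1$, $0<y_\tau\le1$ and $|\gamma_\tau|\le1$, respectively. Indeed, (19) is linear in $y$, so a small perturbation of $y$ then gives (i) and preserves (ii) and (iii). Below, $m$ is large, and $c_0,C$ denote positive constants independent of $m$, $j$ and $\rho$.

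*Step 1: the sequence.* Let $q=(\sqrt5-1)/2$ and $r=q^2=1-q$, so that $q^3=2q-1$. Define

$$a(\tau)=\tau/q-r(1-r^\tau),\qquad b(\tau)=r\tau-q(1-r^\tau).$$

On the nonnegative integers, both functions are at least $\max\{0,r\tau-1\}$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. Set

$$y_\tau=\begin{cases}1+\chi(\tau/m)a(\tau)+(1-\chi(\tau/m))b(m-\tau),&0\le\tau\le m,\\ q+r\,\dfrac{\tau-m-1}{m-1},&m<\tau\le2m.\end{cases}$$

Then $y_0=y_m=y_{2m}=1$, and

$$y_\tau\ge\max\{1,\ r\min(\tau,m-\tau)\},\qquad0\le\tau\le m.\tag{20}$$

By (19), $\gamma_1=1-\Delta y_1$ and $\gamma_\tau=\Delta y_{\tau-1}-\Delta y_\tau$ for $2\le\tau\le m$. Substitution gives the following values.

| Range | $\Delta y_\tau$ | $\gamma_\tau$ | $\Delta\gamma_\tau$ |
|---|---|---|---|
| $1\le\tau\le m/4$ | $1/q-qr^\tau$ | $-r^\tau$ | $qr^{\tau-1}$ |
| $m/4<\tau<3m/4$ | $O(1)$ | $O(1/m)$ | $O(1/m^2)$ |
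| $\tau=m-i,\ 0\le i\le m/4$ | $-r+r^{i+1}$ | $-qr^{i+1}$ | $-r^{i+2}$ |
| $\tau=m+1$ | $-r$ | $-q$ | $-r$ |
| $m+2\le\tau\le2m$ | $r/(m-1)$ | $-y_\tau$ | $-r/(m-1)$ |

The second row holds because $y_\tau=mY_1(\tau/m)+Y_2(\tau/m)+O(r^{m/4})$ in that range, for fixed smooth functions $Y_1,Y_2$. In particular, $|\gamma_\tau|\le1$, $|\Delta y_\tau|\le C$ and $\sum_{\tau=1}^m|\gamma_\tau|\le C$.

*Step 2: large shifts.* Let $p_\tau=w_\tau-\rho\gamma_\tau=y_\tau-(\rho-1)\gamma_\tau$. Then $|\Delta p_\tau|\le C$ and

$$D_j=\sum_\tau\gamma_\tau(p_\tau-p_{\tau-j}).$$

Let $1\le|j|\le m$. The terms with $1\le\tau\le m$ have total magnitude at most $C|j|$. So do the terms with both $\tau$ and $\tau-j$ in $(m,2m]$, because $p$ has slope $O(1/m)$ there.

Exactly $|j|$ terms remain. In these, $\gamma_\tau\in[-1,-q]$ and $p_\tau\le2$, so each is at least $qy_{\tau-j}-3$. Modulo $2m$, the indices $\tau-j$ form the first or the last $|j|$ elements of $\{1,\dots,m\}$. By (20),

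$$D_j\ge c_0j^2-C|j|.\tag{21}$$

Hence $D_j>0$ for $J<|j|\le m$, where $J$ is independent of $m$. Also $|x_\tau-p_\tau|\le C$, so the sum in (iii) is at least $D_m-Cm$. By (21), (iii) holds for large $m$.

*Step 3: bounded shifts.* Let $\bar p=y-\gamma$ and $\bar D_j=\sum_\tau\bar p_\tau(\gamma_\tau-\gamma_{\tau+j})$, the values corresponding to $\rho=2$. We claim that

$$\liminf_{m\to\infty}\bar D_j\ge0\qquad\text{for every fixed }j.\tag{22}$$

We have $\bar D_0=0$ and $\bar D_1=\sum\gamma_\tau\Delta y_\tau-\frac12\sum(\Delta\gamma_\tau)^2$. Telescoping, with $\Delta y_m=0$, gives

$$\sum_{\tau=1}^m\gamma_\tau\Delta y_\tau=\frac12-\frac12\sum_{\tau=1}^m\gamma_\tau^2\longrightarrow\frac12-\frac{(1+q^2)r^2}{2(1-r^2)}=\frac{1-q^3}2.$$

The term $\tau=m+1$ contributes $qr=q^3$. The remaining terms of $\sum\gamma_\tau\Delta y_\tau$ contribute $-(1-q^2)/2=-q/2$ in the limit. Finally, $\sum(\Delta\gamma_\tau)^2\to(q^2+r^2)/(1-r^2)=q$. Thus

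$$\bar D_1\longrightarrow\tfrac12(1+q^3)-q=0.$$

Summation by parts gives

$$\bar D_{j+1}-2\bar D_j+\bar D_{j-1}=\sum_\tau\Delta\gamma_\tau\,\Delta\bar p_{\tau-j}.\tag{23}$$

For fixed $j$, the indices $\tau$ in the second and fifth rows of the table contribute $o(1)$. In the other rows $\Delta\gamma_\tau$ decays geometrically, so we may pass to the limit term by term.

- For fixed $\tau\ge1$, we have $\Delta\gamma_\tau>0$. For fixed $l$, we have $\Delta\bar p_l\ge1-q^3>3/4$ if $l\ge1$, and $\Delta\bar p_l\to0$ if $l\le0$. These terms therefore have nonnegative limits.
- For $\tau\le m+1$ at a fixed distance from $m$, we have $\Delta\gamma_\tau<0$. For fixed $l$, the limit of $\Delta\bar p_{m+l}$ is nonpositive except for $\Delta\bar p_m=r^2$. So the only negative limit occurs at $\tau=m+j$ with $j\le1$, and it equals $-r^{4-j}\ge-r^3$.

When $j\le1$, the term $\tau=2$ is at least $\frac34qr>r^3$, which outweighs the negative term. Thus (23) has a nonnegative lower limit for every fixed $j$. Summing these second differences outward from $\bar D_0=0$ and $\bar D_1\to0$ proves (22).

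For $1\le|j|\le J$,

$$D_j=\bar D_j+\frac{2-\rho}2\sum_\tau(\gamma_\tau-\gamma_{\tau+j})^2\ge\bar D_j+\frac{2-\rho}2q^2,$$

since the sum contains $(\gamma_0-\gamma_{|j|})^2=(1-r^{|j|})^2$. By (22), these finitely many $D_j$ are positive for large $m$. Together with Step 2, this proves (ii). ∎

**Theorem 2.** (Failure of Algorithm 1 above the threshold) *Let $\lambda,L>0$, $G\in(0,\infty]$ and $s>\max\{1/(2L),2\lambda/G^2\}$. Fix rule (3) or (4). There are a dimension $n$, an initial point, and a coercive convex $g:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and $\|\nabla g\|_\infty\le G$, for which the following holds. The iterates of Algorithm 1 are bounded, $S_{k+1}\ne S_k$ for all large $k$, and neither $x^{(k)}$ nor $F(x^{(k)})$ converges. Moreover, some limit point $x^*$ satisfies*

$$\limsup_{k\to\infty}F(x^{(k)})>F(x^*).$$

**Proof of Theorem 2.** In normalized units, $L>1/2$ and $G>1$. Decreasing these constants only strengthens the claim, so assume $L<1$ and $G\le2$. Let $\rho=1/L$ and take the sequences of Lemma 3. For $k\in\mathbb Z$, define vectors in $\mathbb R^{2m}$ by

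$$X_k=(x_{k-i})_{i=0}^{2m-1},\qquad W_k=(w_{k-i})_{i=0}^{2m-1},\qquad\Gamma_k=(\gamma_{k-i})_{i=0}^{2m-1}.$$

Their indices are read modulo $2m$.

*Step 1: a loss for the cycle.* For $\varepsilon\ge0$ let

$$\phi_\varepsilon(p)=\max\{\langle\Gamma_0,p\rangle+\varepsilon,\ \langle\Gamma_1,p\rangle,\dots,\langle\Gamma_{2m-1},p\rangle\},$$

and let $f_\varepsilon$ be its envelope from Lemma B. We have $\langle\Gamma_k-\Gamma_{k+j},W_k-\rho\Gamma_k\rangle=D_j$. If $\varepsilon<\min_{j\not\equiv0}D_j$, the $k$-th affine function therefore attains the maximum on a neighborhood of $W_k-\rho\Gamma_k$.

The offset $\varepsilon$ makes the loss vary along the cycle. By cyclic symmetry, $f_0(X_k)$ is independent of $k$. Let $Q_k=X_k-\rho\nabla f_0(X_k)$ be the minimizing point in its definition. Lemma 3(iii) and $\|\nabla f_0\|_\infty\le2$ give $\langle\Gamma_m-\Gamma_0,Q_m\rangle>0$. So for small $\varepsilon>0$ we have $\phi_\varepsilon(Q_m)=\phi_0(Q_m)$, and hence $f_\varepsilon(X_m)=f_0(X_m)$.

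By symmetry again, index $0$ attains the maximum in $\phi_0(Q_l)$ for some $l$. Then $\phi_\varepsilon(Q_l)>\phi_0(Q_l)$. Since $\phi_\varepsilon\ge\phi_0$ and the minimizing point is unique, $f_\varepsilon(X_l)>f_0(X_l)$. We fix $\varepsilon>0$ small enough for all of the above, so that

$$f_\varepsilon(X_l)>f_\varepsilon(X_m).\tag{24}$$

*Step 2: reaching the cycle from rest.* We first run (5) and (6) with prescribed gradients. Let $K_0$ be a large multiple of $2m$, and let $K=K_0+2m$. Start at $0\in\mathbb R^{2m}$ and prescribe the gradient $z^{(k)}$ by

$$z_i^{(k)}=\begin{cases}0,&k<K_0+i,\\\gamma_{k-i},&k\ge K_0+i.\end{cases}$$

Denote the resulting sequences by $\hat x^{(k)}$ and $\hat w^{(k)}$.

Coordinate $i$ stays at zero until time $K_0+i$. With momentum one it would then follow (19). All threshold comparisons in Lemma 3(i) are strict. By continuity, if the momentum is close enough to one, the coordinate makes the same threshold decisions during one period and stays as close to (19) as we wish.

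At the end of the period the coordinate is zero, and (5) erases its momentum. Errors therefore do not carry over between periods. Since $\beta_k\to1$, the differences $\hat x^{(k)}-X_k$ and $\hat w^{(k)}-W_k$ tend to zero. They are uniformly small for $k\ge K$ if $K_0$ is large.

Put $p^{(k)}=\hat w^{(k)}-\rho z^{(k)}$. Fix $K_0$ so large that $\beta_K>\rho-1$ and that, for every $k\ge K$, the affine function with slope $z^{(k)}=\Gamma_k$ attains the maximum in $\phi_\varepsilon(p^{(k)})$.

*Step 3: a clock coordinate.* To realize the first $K-1$ gradients, we add coordinates that record the time. Start a scalar $\sigma^{(k)}$ at $2$ and prescribe the gradient $-\eta_k$, where $\eta_k=\max\{0,1-k/K\}$. Its increments $u_k=\sigma^{(k+1)}-\sigma^{(k)}$ satisfy

$$u_0=0,\qquad u_k=\beta_ku_{k-1}+\eta_k\ge0,$$

so it is never set to zero. For $k\ge K$, the quantity $\sigma^{(k+1)}+(t_k-1)u_k$ is constant. Thus $\sigma^{(k)}$ increases to a finite limit $\sigma_\infty$.

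The extrapolated value at time $k$ is $\sigma^{(k+1)}-\eta_k$. Write it as $\pi_k-\rho\eta_k$, so that $\pi_k=\sigma^{(k+1)}+(\rho-1)\eta_k$. For $2\le k\le K$,

$$\pi_k-\pi_{k-1}=u_k-(\rho-1)/K>0,$$

because $u_k\ge1/K$ for $k<K$ and $u_K\ge\beta_K/K$. For $k\ge K$, we have $\pi_K\le\pi_k\le\sigma_\infty$.

Choose affine functions $A_1,\dots,A_K$ on $\mathbb R$ with slopes $-\eta_1<\dots<-\eta_K=0$, such that $A_K\equiv0$ and $A_k,A_{k+1}$ cross at $(\pi_k+\pi_{k+1})/2$. There is then $\delta_0>0$ such that each $A_k$ exceeds all the others by at least $\delta_0$ at $\pi_k$, and $A_K$ does so on all of $[\pi_K,\infty)$.

*Step 4: the full loss.* Take $M$ copies of the clock. On $\mathbb R^{2m}\times\mathbb R^M$ define

$$\Phi(p,\sigma)=\max\Big\{\phi_\varepsilon(p),\ \ \max_{1\le k<K}\Big[\langle z^{(k)},p\rangle+\sum_{i=1}^MA_k(\sigma_i)\Big],\ \ \|(p,\sigma)\|_\infty-B\Big\}.$$

Let $g$ be its envelope with parameter $\rho$. By Lemma B, $g$ is convex and $L$-smooth, and $\|\nabla g\|_\infty\le G$. It is coercive because $g(v)\ge\|v\|_\infty-\rho G-B$.

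The points $p^{(k)}$ and $Q_k$ lie in a bounded set independent of $M$, whereas the clocks supply a margin of $M\delta_0$. Choosing first $M$ and then $B$ large, we ensure the following.

- For $k<K$, the $k$-th bracketed function attains the maximum at $(p^{(k)},\pi_k\mathbf 1)$.
- The function $\phi_\varepsilon$ attains the maximum at $(p^{(k)},\pi_k\mathbf 1)$ for all $k\ge K$, and at every $(Q_k,\sigma_\infty\mathbf 1)$.

Lemma B now gives

$$\nabla g\big(\hat w^{(k)},(\pi_k-\rho\eta_k)\mathbf 1\big)=(z^{(k)},-\eta_k\mathbf 1)\qquad\text{for all }k\ge1.$$

These are the prescribed gradients. By induction, Algorithm 1 started at $(0,2\cdot\mathbf 1)$ generates $x^{(k)}=(\hat x^{(k)},\sigma^{(k)}\mathbf 1)$.

This sequence is bounded and has an activation at every time $k\ge K$. Its limit points are $(X_k,\sigma_\infty\mathbf 1)$. These points and all late iterates have exactly $m+M$ nonzero entries. Since $\Phi(p,\sigma)\ge\phi_\varepsilon(p)$, with equality at $(Q_k,\sigma_\infty\mathbf 1)$, we have $g(X_k,\sigma_\infty\mathbf 1)=f_\varepsilon(X_k)$. The remaining claims follow from (24) with $x^*=(X_m,\sigma_\infty\mathbf 1)$. ∎

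**Corollary 1.** (Exact step size range for coercive losses) *Fix $\lambda,L>0$, $G\in(0,\infty]$ and $0<s\le1/L$. Consider Algorithm 1 with rule (3), over all dimensions, all initial points, and all coercive convex $L$-smooth losses with $\|\nabla g\|_\infty\le G$. The following are equivalent:*

*(a) $s\le\max\{1/(2L),\ 2\lambda/G^2\}$;*

*(b) in every run the support is eventually constant;*

*(c) in every run the iterates converge;*

*(d) in every run, each limit point $x^*$ satisfies (14) for some $k_0$.*

**Proof of Corollary 1.** If $s\le1/(2L)$, Theorem 1(c) gives (b)–(d). If $s\le2\lambda/G^2$, then $s|\nabla_ig|\le\theta$, so there are no activations, as Yang and Yu (2019) observed. Lemma 2 then gives (b)–(d). If (a) fails, Theorem 2 contradicts each of (b)–(d). ∎

### 3.3 Larger Steps with Double Support Projection

In the cycle above, the jump made at an activation becomes momentum at the next step. Rule (7) prevents this, which allows the sufficient decrease argument for PGD (Lu, 2014) to go through.

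**Theorem 3.** (Convergence of Algorithm 2) *If $s<1/L$, then Algorithm 2 satisfies*

$$N\le\frac{F(x^{(0)})-\inf F}{(1-sL)\lambda}.$$

*If in addition $\{x^{(k)}\}$ has a limit point, or $g$ attains its minimum on every coordinate subspace, then conclusions (i)–(iii) of Lemma 2 hold for some $k_0$. For every $s>1/L$, the algorithm can cycle on a one-dimensional convex quadratic.*

**Proof of Theorem 3.** We use normalized units and write $x=x^{(k)}$, $x^+=x^{(k+1)}$, $w=w^{(k)}$ and $y=w-\nabla g(w)$. Convexity and smoothness give

$$g(x^+)\le g(x)+\langle\nabla g(w),x^+-x\rangle+\tfrac L2\|x^+-w\|^2.$$

With $\omega_i(v)=\frac12(v-y_i)^2+\frac12\mathbf 1_{\{v\ne0\}}$, this is equivalent to

$$F(x^+)\le F(x)+\tfrac12\|x-w\|^2-\tfrac{1-L}2\|x^+-w\|^2+\sum_i\big(\omega_i(x_i^+)-\omega_i(x_i)\big).$$

Each summand is nonpositive because $x_i^+$ minimizes $\omega_i$. It equals $-\frac12(x_i^+-x_i)^2$ when $i\in S_k\cap S_{k+1}$. Therefore

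$$U_k=F(x^{(k)})+\tfrac12\|P_{S_k\cap S_{k-1}}(x^{(k)}-x^{(k-1)})\|^2$$

satisfies $U_{k+1}\le U_k-\frac{1-L}2\|x^+-w\|^2$. At an activation, $w_i=0$ and $|x_i^+|>1$. Summing over $k$, with $U_1=F(x^{(0)})$, and returning to the original units gives the bound on $N$. Lemma 2 gives the convergence statements.

If $L>1$, choose $1<\ell<\min\{L,2\}$ and $1<a<1/(2-\ell)$, and let $g(x)=\frac\ell2x^2-ax$. Starting from zero, the iterates alternate between $0$ and $a$. ∎

## 4 CONCLUSION

Nonmonotone accelerated PGD with support projection does not need a shrinking support in order to converge. For coercive convex $L$-smooth losses with no gradient bound, its eventual $O(1/k^2)$ rate is guaranteed exactly for $s\le1/(2L)$. Our counterexample is not quadratic, and its dimension depends on the parameters. The exact thresholds for least squares and for a fixed dimension may be larger, and we leave them open.
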